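# $\mathcal H_2$ Model Order Reduction for Quadratic-Bilinear Control Systems with Large Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-norm of a quadratic-bilinear (QB) control system is built from the kernels of its Volterra series, which in general diverges for large inputs. We prove that this norm nevertheless controls the output error for inputs of any size, on every finite interval on which the state of the original system is bounded. If a reduced-order system has $\mathcal H_2$ error $\varepsilon$ and its state is also bounded, then the output error is $O(\varepsilon^\theta)$ with an explicit $\theta>0$. Without any boundedness or stability assumption on the reduced-order system, a bound of the same form holds, for small $\varepsilon$, for a cascade of $O(\log(1/\varepsilon))$ copies of it with linear resets. For Galerkin projection onto the dominant eigenspace of the controllability Gramian, we obtain an a priori bound in terms of the neglected eigenvalues, once these are small. The exponents do not involve the dimension, but they decay exponentially with the time horizon and the size of the signals. An exactly solvable example shows that this decay cannot be avoided.

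## 1. Introduction

Discretized partial differential equations lead to control systems that are too large for repeated simulation. Model order reduction (MOR) replaces them by small surrogates. In control and optimization the input is not known when the surrogate is built, so one wants an error measure that involves no training input and still certifies the response to every input. For linear systems the $\mathcal H_2$-norm does this [1, 7], and the same is true for bilinear systems [10]. In this paper, we consider *quadratic-bilinear* (QB) systems

$$
\Sigma:\quad \dot x=Ax+H(x\otimes x)+N(u\otimes x)+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and $N=[N_1,\dots,N_m]$. They arise directly from flow problems, and from many other nonlinear models after auxiliary variables are introduced [2, 6]. A reduced-order system $\hat\Sigma$ is a system of the same form and of order $r$, whose matrices, state and output carry hats.

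Benner and Goyal [3] introduced Gramians for (1.1). Benner, Goyal and Gugercin [4] defined an $\mathcal H_2$-norm through the Volterra kernels and proposed an algorithm, TQB-IRKA, that approximately minimizes a truncated version of the error. To make the norm finite, they multiply $H$ and $N$ by a small factor $\gamma$ and, if necessary, shift $A$. Their reduced models perform well in strongly nonlinear regimes. For instance, a Chafee–Infante model computed with $\gamma=0.01$ is accurate for the input $25(1+\sin\pi t)$. However, they had no connection between their norm and the output error [4, Sec. 4.1].

Redmann [11] recently established such a connection by means of a tree expansion of the solution, and this is the result closest to ours. His bound is linear in the $\mathcal H_2$ error. It requires a certain series in the input to converge, which holds, for example, if $|u|\le c$ on $[0,T]$ and $T^2c^2\exp(2\|u\|^2)<2$. It is therefore a result for small inputs or short horizons. To our knowledge, it has been unknown whether the $\mathcal H_2$ error carries any information once the expansion diverges.

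We show that it does, and we determine the form of the best possible estimate. It is of Hölder type, with an exponent that is exponentially small in the horizon and the size of the signals, and that depends only logarithmically on $\gamma$.

In Section 2, we prove that the quadratic Lyapunov inequality is preserved under fractional matrix powers. In Section 3.2, we deduce the output bound for reduced-order systems whose state stays bounded. Section 3.3 contains the main result: any reduced-order system with small enough $\mathcal H_2$ error, even one that blows up, yields a cascade model that follows the bounded trajectories of $\Sigma$. Section 3.4 gives a priori bounds for Galerkin projection, including one whose exponent is independent of time when the weakly damped modes are captured by the projection. In Section 4, we show that the exponents are sharp up to a constant in the exponential, and that the constants can be independent of the mesh. Section 5 concludes, and the longer proofs are in the appendices.

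Several ideas are borrowed. Lemma 2.3 is an application of complex interpolation [5], and the decreasing exponent in Theorem 3.2 imitates the decreasing radius of analyticity in [9]. Hölder estimates with exponentially small exponents are familiar from analytic continuation [15], which has also been applied to divergent Carleman expansions [16]. Our cascade consists of the classical variational equations [13], with a merging step in the spirit of re-expansion with decreasing truncation orders [8]. Galerkin projection with a Gramian was analyzed for bilinear systems in [12], and the storage function in Appendix B is adapted from balanced truncation [14].

**Notation.**

- $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms of a matrix.
- For an input, $\|u\|$ is the norm in $L^2(0,T)$, which is assumed finite. We set $u(t)=0$ for $t<0$.
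- $X\preceq Y$ means that $Y-X$ is positive semidefinite. For $X\succ0$, we write $|x|_X^2=x^TX^{-1}x$.
- The scaling factor $\gamma$ always lies in $(0,1]$.

## 2. Quadratic Lyapunov Inequalities and their Properties

For $\beta>0$ and $X\succeq0$, we set

$$
F=[H,\ N,\ B],\qquad D_\beta(X)=\operatorname{diag}(X\otimes X,\ \beta I_m\otimes X,\ \beta I_m),
$$

$$
\mathcal L_\beta(X)=AX+XA^T+FD_\beta(X)F^T .
$$

The controllability Gramian of [3, 4] solves $\mathcal L_1(X)=0$. Note that $\mathcal L_\beta(X)$ increases with $\beta$.

**Definition 2.1.** A number $\omega\ge0$ is a *growth bound* of $\Sigma$ if

$$
\mathcal L_2(I)=A+A^T+HH^T+2NN^T+2BB^T\preceq2\omega I .
$$

Every QB system has a growth bound, and stiff dissipation in $A$ does not increase it. After a change of coordinates, any inner product can take the place of the Euclidean one.

**Lemma 2.2.** *Let $X\succ0$ and let $\Omega$ be symmetric. Then $X^{-1/2}\mathcal L_\beta(X)X^{-1/2}\preceq\Omega$ if and only if, for all vectors $x$ and $\zeta$,*

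$$
2x^TX^{-1}(Ax+F\zeta)\le x^TX^{-1/2}\Omega X^{-1/2}x+|\zeta|^2_{D_\beta(X)} .
$$

*In this case, $q=|x|_X^2$ satisfies, along the solutions of (1.1),*

$$
\dot q\le x^TX^{-1/2}\Omega X^{-1/2}x+q^2+\beta^{-1}|u|^2(1+q). \tag{2.1}
$$

*Proof.* Let $w=X^{-1}x$. The maximum over $\zeta$ of $2w^T(Ax+F\zeta)-|\zeta|^2_{D_\beta(X)}$ is $w^T\mathcal L_\beta(X)w$, which gives the equivalence. For (2.1), take $\zeta=(x\otimes x,\,u\otimes x,\,u)$. ∎

**Lemma 2.3.** *Let $P\succ0$ satisfy $\mathcal L_\beta(P)\preceq2\omega P$. Let $\mathcal L_1(I)\preceq\Omega$, where $\Omega$ is symmetric and commutes with $P$. Then, for $0\le\theta\le1$,*

$$
P^{-\theta/2}\mathcal L_{\beta^\theta}(P^\theta)P^{-\theta/2}\preceq(1-\theta)\Omega+2\theta\omega I. \tag{2.2}
$$

*Proof.* Let $D=D_\beta(P)$, so that $D^\theta=D_{\beta^\theta}(P^\theta)$. For complex $z$ with $0\le\operatorname{Re}z\le1$, put $A_z=P^{-z/2}AP^{z/2}$, $F_z=P^{-z/2}FD^{z/2}$ and

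$$
M(z)=\begin{bmatrix}A_z+A_z^*-(1-\operatorname{Re}z)\Omega-2\omega(\operatorname{Re}z)I&F_z\\ F_z^*&-I\end{bmatrix}.
$$

By a Schur complement, (2.2) is equivalent to $M(\theta)\preceq0$. This holds for $\theta=0$ and $\theta=1$ by assumption. Moreover, $M(\theta+is)=U^*M(\theta)U$ with the unitary matrix $U=\operatorname{diag}(P^{is/2},D^{is/2})$. Hence, for each vector $v$, the harmonic function $v^*M(z)v$ is bounded and continuous on the strip, and nonpositive on its boundary. By the maximum principle for a strip, it is nonpositive inside. ∎

**Remark 2.4.** Suppose that $0\preceq P\preceq I$ and that both $P$ and $I$ satisfy $\mathcal L_\beta(X)\preceq2\omega X$. Then so does $P_\eta=(1-\eta)P+\eta I$ for $0<\eta<1$, because

$$
P_\eta\otimes P_\eta=(1-\eta)P\otimes P+\eta I-\eta(1-\eta)(I-P)\otimes(I-P).
$$

The matrix $P_\eta$ is positive definite, satisfies $P\preceq P_\eta\preceq I$, and has the eigenvectors of $P$. In the proofs below, we may therefore assume $P\succ0$ and let $\eta\to0$ at the end.

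## 3. $\mathcal H_2$-Norm and Error Bounds for Large Inputs

### 3.1. The rescaled and shifted $\mathcal H_2$-norm

We index the Volterra kernels by trees. The set $\mathcal T_1$ contains a single leaf $\bullet$. For $j\ge2$, the set $\mathcal T_j$ of trees of *degree* $j$ consists of all $[\tau']$ with $\tau'\in\mathcal T_{j-1}$, and all ordered pairs $[\tau',\tau'']$ of trees whose degrees add up to $j$.

Each vertex carries a nonnegative time lag. Let $s$ be the vector of all lags, $\|s\|_1$ their sum, and $s_0$ the lag at the root. With $t'=t-s_0$, the kernels $g_\tau(s)$ and input products $u_\tau(t;s)$ are

$$
\begin{aligned}
g_\bullet&=e^{As_0}B,&u_\bullet(t)&=u(t'),\\
g_{[\tau']}&=e^{As_0}N(I_m\otimes g_{\tau'}),&u_{[\tau']}(t)&=u(t')\otimes u_{\tau'}(t'),\\
g_{[\tau',\tau'']}&=e^{As_0}H(g_{\tau'}\otimes g_{\tau''}),\quad&u_{[\tau',\tau'']}(t)&=u_{\tau'}(t')\otimes u_{\tau''}(t').
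\end{aligned} \tag{3.1}
$$

The formal Volterra series is $x(t)=\sum_\tau\int g_\tau u_\tau\,ds$. We never assume that it converges. We define

$$
\|\Sigma\|_{\gamma,\omega}^2=\sum_{j\ge1}\gamma^{2j}\sum_{\tau\in\mathcal T_j}\int e^{-2\omega\|s\|_1}\|Cg_\tau(s)\|_F^2\,ds. \tag{3.2}
$$

For $\gamma=1$ and $\omega=0$, this is the $\mathcal H_2$-norm of [4]. In general, it is $\gamma$ times the $\mathcal H_2$-norm of $(A-\omega I,\gamma H,\gamma N,B,C)$, so it covers the rescaling and the shift used there. Since $\|\Sigma\|_{\gamma,\omega}\le\|\Sigma\|_{\mathcal H_2}$, all bounds below remain true with the ordinary $\mathcal H_2$ error.

The following is a form of the Gramian characterization in [3, 4].

**Lemma 3.1.** *Let $X\succeq0$ satisfy $\mathcal L_{\gamma^2}(X)\preceq2\omega X$. Then the Gramian*

$$
P=\sum_{j\ge1}\gamma^{2j}\sum_{\tau\in\mathcal T_j}\int e^{-2\omega\|s\|_1}g_\tau g_\tau^T\,ds
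$$

*exists and satisfies $P\preceq X$, $\mathcal L_{\gamma^2}(P)=2\omega P$ and $\|\Sigma\|^2_{\gamma,\omega}=\operatorname{tr}(CPC^T)$.*

*Proof.* The map $\Psi(Y)=\int_0^\infty e^{-2\omega t}e^{At}FD_{\gamma^2}(Y)F^Te^{A^Tt}dt$ is monotone for $Y\succeq0$. Integrating the derivative of $e^{-2\omega t}e^{At}Xe^{A^Tt}$ gives $\Psi(X)\preceq X$. By (3.1), the partial sums $P_j$, with $P_0=0$, satisfy $P_j\preceq\Psi(P_{j-1})\preceq P_{2j}$. Thus $P_j\preceq X$ by induction, and $P=\Psi(P)$ by monotone convergence. The Lyapunov equation follows by differentiating the tail $\int_h^\infty$ of this integral at $h=0$. The trace formula is immediate. ∎

The error system $\Sigma^e=\Sigma-\hat\Sigma$ is the QB system with state $(x,\hat x)$ and output matrix $C^e=[C,-\hat C]$; see [4, Sec. 3.2]. Its kernels satisfy $C^eg^e_\tau=Cg_\tau-\hat C\hat g_\tau$, so $\|\Sigma-\hat\Sigma\|_{\gamma,\omega}$ obeys the triangle inequality. The matrices $A^e$, $H^e(H^e)^T$ and $N^e(N^e)^T$ are block diagonal, and $B^e(B^e)^T\preceq2\operatorname{diag}(BB^T,\hat B\hat B^T)$. Hence, if $\omega$ is a growth bound of both systems, then

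$$
\mathcal L_1^e(I)\preceq2\omega I. \tag{3.3}
$$

### 3.2. Output error of a bounded reduced-order system

We consider matrices $P$ with

$$
0\preceq P\preceq I,\qquad\mathcal L_{\gamma^2}(P)\preceq2\omega P. \tag{3.4}
$$

If $\mathcal L_1(I)\preceq2\omega I$, the Gramian of Lemma 3.1 is such a matrix. A solution $P\succeq0$ of the unshifted equation $\mathcal L_{\gamma^2}(P)=0$ also qualifies after both $P$ and $\gamma^2$ are divided by $\max\{1,\|P\|\}$.

We first show that directions which are small for the Gramian remain small along large trajectories.

**Theorem 3.2.** *Let $\mathcal L_1(I)\preceq2\omega I$ with $\omega\ge0$, and let $P$ satisfy (3.4). Let $u$ be any input whose state satisfies $1+|x(t)|^2\le\rho$ on $[0,T]$, and put*

$$
\theta=\theta(\gamma,\rho):=\frac{\exp\left(-(2\omega+3\rho)T-3\|u\|^2\right)}{1+2\log(1/\gamma)}. \tag{3.5}
$$

*Then, for all $w\in\mathbb R^n$ and $t\in[0,T]$,*

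$$
|w^Tx(t)|\le\sqrt{3\rho}\;|w|^{1-\theta}\,(w^TPw)^{\theta/2}.
$$

*Proof.* Assume $P\succ0$. Put $q(t,\sigma)=x(t)^TP^{-\sigma}x(t)$, $\ell=\log(1+q)$ and $\sigma_0=1/(1+2\log(1/\gamma))$. For $0\le\sigma\le\sigma_0$, we have $\gamma^{-2\sigma}\le3$. Lemma 2.3 with $\Omega=2\omega I$ and (2.1) therefore give

$$
\partial_t\ell\le2\omega+q+3|u|^2 .
$$

As the logarithm of a sum of exponentials, $\ell$ is convex in $\sigma$. Consequently,

$$
\sigma\,\partial_\sigma\ell(t,\sigma)\ge\ell(t,\sigma)-\ell(t,0)\ge\ell(t,\sigma)-\log\rho .
$$

Now let $a=2\omega+3\rho+3|u|^2$, $\sigma(t)=\sigma_0\exp(-\int_0^ta)$ and $\varphi(t)=\ell(t,\sigma(t))-\log\rho$. The function $\varphi$ is absolutely continuous, $\varphi(0)\le0$, and almost everywhere

$$
\dot\varphi\le2\omega+\rho e^{\varphi}+3|u|^2-a\varphi .
$$

The right-hand side is nonpositive whenever $1\le\varphi\le\log3$. Hence $\varphi\le1$, and so $q(t,\sigma(t))\le3\rho$, on $[0,T]$. Since $\sigma(t)\ge\sigma(T)=\theta$ and $P\preceq I$, we obtain $q(t,\theta)\le3\rho$. The inequalities of Cauchy–Schwarz and Jensen now yield

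$$
|w^Tx|^2\le3\rho\,w^TP^\theta w\le3\rho\,|w|^{2(1-\theta)}(w^TPw)^\theta .\qquad∎
$$

**Theorem 3.3.** *Let $\omega$ be a growth bound of both $\Sigma$ and $\hat\Sigma$. Let $u$ be any input for which $1+|x|^2+|\hat x|^2\le\rho$ on $[0,T]$. Then, with $\theta$ from (3.5),*

$$
\sup_{t\le T}|y(t)-\hat y(t)|\le\sqrt{3\rho}\;\|C^e\|^{1-\theta}\,\|\Sigma-\hat\Sigma\|_{\gamma,\omega}^{\theta}.
$$

*Proof.* By (3.3) and Lemma 3.1, the Gramian $P^e$ of the error system satisfies (3.4). For a unit vector $v\in\mathbb R^p$, apply Theorem 3.2 with $w=(C^e)^Tv$, and use $w^TP^ew\le\operatorname{tr}(C^eP^e(C^e)^T)$. ∎

**Remark 3.4.** Let $\varepsilon_J$ be the error norm with the sum (3.2) restricted to $j\le J$. The truncation in [4] corresponds to $J=2$. Since the Gramian for $\gamma=1$ is at most $I$, we have $w^TP^ew\le\varepsilon_J^2+\gamma^{2J+2}|w|^2$ in the last proof. The error norm in Theorem 3.3 may thus be replaced by $\varepsilon_J+\gamma^{J+1}\|C^e\|$. In particular, under the assumptions of that theorem, matching the kernels up to degree $J$ gives an error that decays geometrically in $J$, even if the Volterra series diverges.

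### 3.3. A merged cascade for arbitrary reduced-order systems

The assumption on $\hat x$ in Theorem 3.3 cannot be dropped. Append the state $\dot\xi=-\xi+\xi^2+u_1$ to any reduced-order system, and add $\eta\xi$ to one output. By Lemma 3.1 with $X=1$, the $\mathcal H_2$ error changes by at most $\eta$. Yet $\xi$ blows up in finite time for $u_1\equiv1$.

The matrices of such a system still determine the correct response, and Algorithm 3.1 recovers it.

> **Algorithm 3.1** (merged cascade).
>
> **Input:** $\hat A,\hat H,\hat N,\hat B,\hat C$, an integer $K\ge1$, times $0=t_0<\dots<t_L=T$, and $u$.
>
> 1. Set $\hat x_1(0)=\dots=\hat x_K(0)=0\in\mathbb R^r$.
> 2. On each interval $[t_i,t_{i+1}]$, solve
> $$\dot{\hat x}_1=\hat A\hat x_1+\hat Bu,\qquad\dot{\hat x}_k=\hat A\hat x_k+\hat H\sum_{l=1}^{k-1}\hat x_l\otimes\hat x_{k-l}+\hat N(u\otimes\hat x_{k-1}),\quad2\le k\le K.$$
> 3. At each of the times $t_1,\dots,t_{L-1}$, simultaneously replace every $\hat x_k$ by $\hat x_{2k-1}+\hat x_{2k}$. Blocks with index above $K$ count as zero.
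>
> **Output:** $\hat y_K=\hat C(\hat x_1+\dots+\hat x_K)$.

Between the resets, this is a QB system of order $rK$. Each block solves a linear equation driven by the earlier ones, so the cascade cannot blow up. Without step 3, it would produce a partial sum of the Volterra series of $\hat\Sigma$.

**Theorem 3.5.** *Let $\omega$ be a growth bound of $\Sigma$, and let $\hat\Sigma$ be any QB system with $\|\Sigma-\hat\Sigma\|_{\gamma,\omega}\le\varepsilon$, where $\varepsilon>0$. Fix $R\ge0$, $\Lambda>0$ and a partition of $[0,T]$ into $L=\lceil1600\Lambda\rceil$ intervals. Put*

$$
\vartheta=\frac{\log4}{\log4+2^{L-1}\left(2\Lambda+\log(1/\gamma)\right)},\qquad K=\left\lfloor\vartheta\log_4\frac1\varepsilon\right\rfloor,\qquad c_0=36(R+1)e^{16\Lambda},
$$

*and assume $c_0\varepsilon^\vartheta\le1$. Let $u$ be any input such that $|x(t)|\le R$ on $[0,T]$ and*

$$
\int_{t_i}^{t_{i+1}}\left(\omega+(R+1)^2+|u|^2\right)dt\le\frac\Lambda L,\qquad0\le i<L. \tag{3.6}
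$$

*Then the output of Algorithm 3.1 satisfies*

$$
\sup_{t\le T}|y(t)-\hat y_K(t)|\le(1+c_0\|C\|)\,\varepsilon^\vartheta .
$$

*Proof.* See Appendix A. ∎

**Remark 3.6.** Condition (3.6) does not restrict the size of the input. With an equidistant partition and $\Lambda=(\omega+(R+1)^2+U^2)T$, it holds for all inputs with $|u(t)|\le U$. One model then serves all of these inputs whose states are bounded by $R$. For a general $u\in L^2(0,T)$, take $\Lambda=(\omega+(R+1)^2)T+\|u\|^2$ and divide the integral into equal parts. In either case,

$$
\vartheta\ge\frac{2^{-1600\Lambda}}{1+2\Lambda+\log(1/\gamma)},
$$

and $K$ is logarithmic in the accuracy $\varepsilon^\vartheta$ that is attained. We have not optimized the absolute constants.

### 3.4. A priori bounds for Galerkin projection

Next, we give an ordinary QB system of order $r$ for which boundedness need not be assumed. Let $P$ satisfy (3.4), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and a corresponding orthonormal eigenbasis. Let $\Pi_k$ be the orthogonal projector onto the first $k$ eigenvectors, and let $V\in\mathbb R^{n\times r}$ contain the first $r$ of them. We set

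$$
\hat A=V^TAV,\quad\hat H=V^TH(V\otimes V),\quad\hat N_k=V^TN_kV,\quad\hat B=V^TB,\quad\hat C=CV. \tag{3.7}
$$

This system does not depend on the input, its amplitude or the horizon.

**Theorem 3.7.** *Let $\omega$ be a growth bound of $\Sigma$, let $P$ satisfy (3.4), and let $\hat\Sigma$ be given by (3.7). Suppose that, for an input $u$, one of the two states $x$, $\hat x$ exists on $[0,T]$ and is bounded by $R$. Let $\theta=\theta(\gamma/\sqrt2,\,2(R+1)^2)$ as in (3.5), and assume*

$$
\Delta:=4(R+1)\Big(\sum_{i>r}\sqrt{\lambda_i}\Big)^{\theta}<1 .
$$

*Then the other state also exists on $[0,T]$, and $\sup_{t\le T}|x(t)-V\hat x(t)|\le\Delta$.*

*Proof.* See Appendix B. ∎

In particular, $R$ can be read off from a simulation of the reduced-order system alone.

If the leading eigenvectors of $P$ capture the weakly damped modes, the exponent does not deteriorate with time. No stability of the trajectories is required for this.

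**Theorem 3.8.** *Let $\omega$ be a growth bound of $\Sigma$, and let $P$ satisfy (3.4). Let $|u(t)|\le U$ and $|x(t)|\le R$ for all $t\ge0$, and put $\kappa=65(R+1)^2+\omega+2U^2$. Let $\Pi_{\rm w}$ be the spectral projector of $\mathcal L_1(I)$ for the eigenvalues greater than $-16\kappa$. Suppose that $\lambda_k>0$ and $\|(I-\Pi_k)\Pi_{\rm w}\|^2\le1/8$ for some $k\ge1$, and put*

$$
\theta_\infty=1\big/\log_2\left(4/(\gamma^2\lambda_k)\right).
$$

*Then, for $k\le r<n$ and all $t\ge0$,*

$$
|(I-\Pi_r)x(t)|\le\sqrt\kappa\,\lambda_{r+1}^{\theta_\infty/2}.
$$

*Moreover, as long as the following right-hand side is less than one, the state of (3.7) exists and*

$$
|x(t)-V\hat x(t)|\le2\sqrt\kappa\,e^{\kappa t}\sum_{i>r}\lambda_i^{\theta_\infty/2}.
$$

*Proof.* See Appendix C. ∎

## 4. Examples

Both examples are analytical. The first shows that the exponents have the right form, and the second concerns mesh independence.

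### 4.1. A chain of squaring units

For $\alpha\ge1$, let $\Sigma_n^\pm$ be the systems

$$
\dot x_1=-\alpha x_1+\sqrt\alpha\,u,\qquad\dot x_{j+1}=-\alpha x_{j+1}+\sqrt\alpha\,(1-2^{-j-1})\,x_j^2\quad(1\le j<n),\qquad y=\pm x_n .
$$

We use the input $u(t)=8\alpha e^{-2\alpha t}$, for which $\|u\|^2\le16\alpha$. Let $\hat\Sigma$ be the zero system.

**Proposition 4.1.** *The systems $\Sigma_n^\pm$ have growth bound $0$, their states satisfy $|x(t)|\le8\sqrt\alpha$, and*

$$
\|\Sigma_n^\pm-\hat\Sigma\|_{\gamma,0}\le\varepsilon_n:=\sqrt2\,(\gamma/2)^{2^{n-1}}.
$$

*Let $T\ge1$. Suppose that, for every $n$, one number approximates $y(T)$ for both signs with error at most $M\varepsilon_n^\theta$, where $M$ and $\theta$ do not depend on $n$. Then*

$$
\theta\le\frac{3e^{-\alpha T}}{\log(2/\gamma)}. \tag{4.1}
$$

*Proof.* The matrix $\mathcal L_2(I)$ is diagonal with nonpositive entries. The same holds for $\mathcal L_{\gamma^2}(X)$ with $X=\operatorname{diag}\big(2(\gamma/2)^{2^j}\big)_{j=1}^n$, so Lemma 3.1 gives the bound on the norm. With $z=e^{-\alpha t}$, differentiation shows that

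$$
x_j(t)=4\sqrt\alpha\;2^jz\,(1-z)^{2^j-1}.
$$

Since $2^j(1-z)^{2^j-1}\le2\sum_{2^{j-1}\le k<2^j}(1-z)^k$, we have $|x|\le\sum_jx_j\le8\sqrt\alpha$.

The assumption implies $x_n(T)\le M\varepsilon_n^\theta$. Taking $2^n$-th roots and letting $n\to\infty$ gives $1-e^{-\alpha T}\le(\gamma/2)^{\theta/2}$. Finally, $-\log(1-z)\le3z/2$ for $0\le z\le1/e$, which yields (4.1). ∎

The two systems have the same reduced-order system, so (4.1) limits every method that predicts the output from $\hat\Sigma$. In particular, no bound that is linear in the $\mathcal H_2$ error and independent of $n$ can hold for large inputs. For these data, Theorems 3.3 and 3.5 give exponents of at least $e^{-c\alpha T}/\log(2/\gamma)$ with an absolute constant $c$. They are thus sharp up to the value of $c$.

The example also shows that no fixed truncation of the norm is sufficient. All kernels $Cg_\tau$ of degree less than $2^{n-1}$ vanish, while $|y(t)|\ge4\sqrt\alpha/e$ at $\alpha t=n\log2$.

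### 4.2. Burgers and Navier–Stokes equations

Consider a Fourier–Galerkin discretization of

$$
v_t=\nu\Delta v+Q(v,v)+\sum_{l=1}^mb_lu_l
$$

on the $d$-dimensional torus. Here $\nu>0$, the $b_l$ are trigonometric polynomials resolved by the discretization, and $Q$ is a pointwise product followed by a Fourier multiplier of order at most one.

We use the norm $|x|=c\|v\|_{H^\sigma}$ with $\sigma>d/2$ and weights $w_k=(1+|k|^2)^\sigma$. The sums $\sum_{k'+k''=k}w_k/(w_{k'}w_{k''})$ are bounded uniformly in $k$, because $w_k\le4^\sigma(w_{k'}+w_{k''})$ and $\sum_k1/w_k<\infty$. Hence $HH^*$, which is block diagonal in the wave number, has blocks of size $O(c^{-2}(1+|k|^2))$. We fix $c$ so that these are at most $2\nu(1+|k|^2)$. Then $\omega=\nu+\|B\|^2$ is a growth bound for every number of modes.

Furthermore, $e^{-2|k'|}e^{-2|k''|}\le e^{-2|k'+k''|}$. Thus $X=\operatorname{diag}(e^{-2|k|})$ satisfies $\mathcal L_{\gamma^2}(X)\preceq2\omega X$ once $\gamma$ is so small that $\gamma^2BB^*\preceq2\|B\|^2X$. By Lemma 3.1, the Gramian is at most $X$. For large $r$, Theorem 3.7 now gives the error $O(\exp(-c'\theta r^{1/d}))$ with some $c'>0$, uniformly in the discretization. This holds for every viscosity and every input whose discrete solutions are uniformly bounded in $H^\sigma$ on $[0,T]$.

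## 5. Conclusions

We have shown that the $\mathcal H_2$ error of a reduced QB system, also after rescaling and shifting, determines the response along bounded trajectories of any size up to a power of that error. The reduced-order system attains this accuracy itself if its state stays bounded. Otherwise, for small errors, the merged cascade does. The exponent is sharp up to a constant in the exponential, and in the worst case it is very small.

Our results do not show that TQB-IRKA or balanced truncation makes the full $\mathcal H_2$ error small. It also remains open whether the logarithmic factor in the order of the cascade, or its resets, can be avoided.

## Appendix A. Proof of Theorem 3.5

Let $x_1,\dots,x_K\in\mathbb R^n$ be the blocks of Algorithm 3.1 applied to the *original* system, and let $\bar x=\sum_kx_k$. Merging does not change $\bar x$. We compare $\bar x$ with $x$, and then $C\bar x$ with $\hat y_K$.

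Put $R_1=R+1$ and $\eta=9R_14^{-K}$. Since $\varepsilon^{-\vartheta}\ge36$, we have $K\ge2$. Since $4^{-K}\le4\varepsilon^\vartheta$, we also have

$$
\eta e^{16\Lambda}\le c_0\varepsilon^\vartheta\le1. \tag{A.1}
$$

### The cascade of the original system

By Lemma 2.2 with $X=I$,

$$
\dot z=Az+F\zeta\quad\text{implies}\quad\tfrac{d}{dt}|z|^2\le2\omega|z|^2+|\zeta|^2. \tag{A.2}
$$

We prove by induction on $i$ that, after merging at $t_i$,

$$
\sum_k4^{k-1}|x_k(t_i)|\le2R_1. \tag{A.3}
$$

This is trivial for $i=0$. Assume that it holds up to the index $i$.

*Size of the blocks.* Let $h=t_{i+1}-t_i$ and $\mu=\int_{t_i}^{t_{i+1}}|u|^2dt$. By (3.6), $\omega h+R_1^2h+\mu\le1/1600$. Let $\xi_k$ be the supremum of $|x_k|$ on $[t_i,t_{i+1})$, and set $\xi_0=1$. Then (A.2) gives

$$
\xi_k\le e^{\omega h}\Big(|x_k(t_i)|+\sqrt h\sum_{l=1}^{k-1}\xi_l\xi_{k-l}+\sqrt\mu\,\xi_{k-1}\Big).
$$

Hence the sums $M_j=\sum_{k=1}^j4^{k-1}\xi_k$, with $M_0=0$, satisfy

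$$
M_j\le e^{\omega h}\left(2R_1+4\sqrt h\,M_{j-1}^2+\sqrt\mu\,(1+4M_{j-1})\right).
$$

If $M_{j-1}\le3R_1$, the right-hand side is at most

$$
e^{\omega h}R_1\big(2+36R_1\sqrt h+13\sqrt\mu\big)\le e^{1/1600}R_1\Big(2+\frac{\sqrt{36^2+13^2}}{40}\Big)<3R_1 .
$$

Thus $M_K\le3R_1$ on this interval, and likewise on all earlier ones.

*Distance to the true state.* The difference $\delta=\bar x-x$ is continuous across the merging times. It satisfies $\dot\delta=A\delta+F\zeta$ with

$$
\zeta=\big(\bar x\otimes\delta+\delta\otimes x-Z,\ \ u\otimes(\delta-x_K),\ \ 0\big),\qquad Z=\sum_{k+l>K}x_k\otimes x_l .
$$

The bound $M_K\le3R_1$ gives $|\bar x|\le3R_1$, $|Z|\le4^{1-K}\cdot9R_1^2=4R_1\eta$ and $|x_K|\le4\eta/3$. Therefore,

$$
|\zeta|^2\le32\,(R_1^2+|u|^2)(|\delta|^2+\eta^2).
$$

By (A.2), (3.6), Gronwall's inequality for $|\delta|^2+\eta^2$, and (A.1),

$$
|\delta(t)|\le\eta e^{16\Lambda}\le c_0\varepsilon^\vartheta\le1,\qquad t\le t_{i+1}. \tag{A.4}
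$$

*Effect of merging.* By (A.4), $|\bar x(t_{i+1})|\le R_1$. In terms of the blocks just before merging, the left-hand side of (A.3) at $t_{i+1}$ is at most

$$
|x_1+x_2|+\sum_{k\ge3}4^{\lceil k/2\rceil-1}|x_k|\le|\bar x|+\sum_{k\ge3}\big(1+4^{\lceil k/2\rceil-1}\big)|x_k|\le R_1+\tfrac5{16}M_K<2R_1 .
$$

This closes the induction, and (A.4) holds on $[0,T]$.

### Comparison of the two cascades

Let $\nu(t)$ be the number of merging times that are at most $t$. Let $f_k$ be the forcing term of block $k$, so that $\dot x_k=Ax_k+f_k$ between the resets. Variation of constants gives

$$
x_k(t)=\sum_{k'=1}^K\int_0^t\mathbf 1\Big\{\big\lceil k'/2^{\nu(t)-\nu(t')}\big\rceil=k\Big\}\,e^{A(t-t')}f_{k'}(t')\,dt'. \tag{A.5}
$$

We assign to each tree $\tau$ with lags $s$ a *level* $\operatorname{lev}(\tau,s,t)$. Put $t'=t-s_0$, and define $k'$ as follows:

- $k'=1$ if $\tau=\bullet$;
- $k'$ is one plus the level of $\tau'$ at time $t'$ if $\tau=[\tau']$;
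- $k'$ is the sum of the levels of $\tau'$ and $\tau''$ at time $t'$ if $\tau=[\tau',\tau'']$.

The level is $\lceil k'/2^{\nu(t)-\nu(t')}\rceil$ if $k'\le K$, and $\infty$ otherwise. By induction on the tree,

$$
\deg\tau\le2^{\nu(t')}k'\le2^{\nu(t)}\operatorname{lev}(\tau,s,t).
$$

Hence only trees of degree at most $J=2^{L-1}K$ can have a finite level.

By (3.1), the finite sums $\sum_\tau\int_{\{\operatorname{lev}=k\}}g_\tau u_\tau\,ds$ solve (A.5). The cascade has a unique solution, so these sums equal $x_k(t)$. The levels do not depend on the system matrices, and the same representation holds for $\hat\Sigma$. Thus

$$
C\bar x(t)-\hat y_K(t)=\sum_{j\le J}\sum_{\tau\in\mathcal T_j}\int_{\{\operatorname{lev}<\infty\}}(Cg_\tau-\hat C\hat g_\tau)\,u_\tau\,ds .
$$

The Cauchy–Schwarz inequality yields

$$
|C\bar x(t)-\hat y_K(t)|^2\le\varepsilon^2\sum_{j\le J}\gamma^{-2j}v_j,\qquad v_j=\sup_{t\le T}\sum_{\tau\in\mathcal T_j}\int e^{2\omega\|s\|_1}|u_\tau(t;s)|^2ds .
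$$

With $\chi=e^{2\omega T}$, the recursion (3.1) gives $v_1\le\chi\|u\|^2$ and

$$
v_j\le\chi T\sum_{l=1}^{j-1}v_lv_{j-l}+\chi\|u\|^2v_{j-1}.
$$

By induction, $v_j\le\mathrm{Cat}_{j-1}(1+\chi T)^{j-1}(\chi\|u\|^2)^j$, where $\mathrm{Cat}_{j-1}\le4^j$ is the Catalan number. We have $1+T\le e^{4T}$ and $4\|u\|^2\le\frac12e^{4\|u\|^2}$, and (3.6) implies $\omega T+T+\|u\|^2\le\Lambda$. Therefore,

$$
v_j\le\left(4\chi^2(1+T)\|u\|^2\right)^j\le2^{-j}e^{4\Lambda j}.
$$

Let $G=2^{L-1}(2\Lambda+\log(1/\gamma))$, so that $K\le\log(1/\varepsilon)/(G+\log4)$. We conclude that

$$
|C\bar x(t)-\hat y_K(t)|\le\varepsilon\,(e^{2\Lambda}/\gamma)^J=\varepsilon e^{GK}\le\varepsilon^\vartheta .
$$

Together with (A.4), this proves the theorem. ∎

## Appendix B. Proof of Theorem 3.7

We may assume $P=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succ0$. Let $\Sigma_j$ be the Galerkin projection onto the first $j$ coordinates, and let $P_j=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$. For diagonal $X\succeq0$, passing to $\Sigma_j$ only removes positive semidefinite terms from the leading block of $\mathcal L_\beta(X)$. Hence $\omega$ is a growth bound of $\Sigma_j$, and $P_j$ satisfies (3.4) for $\Sigma_j$.

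### Removal of one state

Consider the error system of $\Sigma_j$ and $\Sigma_{j-1}$, with state $z=(x,\hat x)$. In this step, $A$ and $F$ are the matrices of $\Sigma_j$, and $\beta=\gamma^2$. Define

$$
E_1z=x,\qquad E_2z=(\hat x,0)\in\mathbb R^j,\qquad E_\pm=E_1\pm E_2,
$$

$$
S_-=\lambda_j^{-1}E_-^TE_-,\qquad S_+=E_+^TP_j^{-1}E_+,\qquad S=S_-+S_+\succ0 .
$$

For an arbitrary vector $\zeta=(Z,\Xi,v)$, put

$$
f_l=AE_lz+F\big((E_l\otimes E_l)Z,\ (I_m\otimes E_l)\Xi,\ v\big),\qquad l=1,2 .
$$

The vector $f=A^ez+F^e\zeta$ satisfies $E_1f=f_1$, and $E_2f$ is $f_2$ with its last entry set to zero. The last entries of $\lambda_j^{-1}E_-z$ and $P_j^{-1}E_+z$ agree, so the missing entry cancels in $z^TSf$:

$$
z^TSf=\lambda_j^{-1}(E_-z)^T(f_1-f_2)+(E_+z)^TP_j^{-1}(f_1+f_2).
$$

Moreover, $f_1\pm f_2=AE_\pm z+F\big(Z_\pm,\,(I_m\otimes E_\pm)\Xi,\,v\pm v\big)$, where

$$
Z_-=\tfrac12(E_+\otimes E_-+E_-\otimes E_+)Z,\qquad Z_+=\tfrac12(E_+\otimes E_++E_-\otimes E_-)Z .
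$$

We apply Lemma 2.2 with $X=I$ to the first term and with $X=P_j$ to the second. This gives

$$
2z^TSf\le2\omega z^TSz+\lambda_j^{-1}|Z_-|^2+|Z_+|^2_{P_j\otimes P_j}+\beta^{-1}\left(\Xi^T(I_m\otimes S)\Xi+4|v|^2\right). \tag{B.1}
$$

Since $I\preceq P_j^{-1}\preceq\lambda_j^{-1}I$, we have

$$
\lambda_j^{-1}|Z_-|^2\le\tfrac12Z^T(S_+\otimes S_-+S_-\otimes S_+)Z,
$$

$$
|Z_+|^2_{P_j\otimes P_j}\le\tfrac12Z^T(S_+\otimes S_++S_-\otimes S_-)Z .
$$

The right-hand sides add up to $\frac12Z^T(S\otimes S)Z$. Dividing (B.1) by two and using the converse direction of Lemma 2.2, we find that $X=2S^{-1}$ satisfies $\mathcal L^e_{\beta/2}(X)\preceq2\omega X$.

### Summation

Fix a unit vector $c\in\mathbb R^n$. Give every $\Sigma_j$ the scalar output $c^Tx$, where its state is padded with zeros. Since $S\succeq S_-$, we have $E_-S^{-1}E_-^T\preceq\lambda_jI$. Lemma 3.1 therefore gives $\|\Sigma_j-\Sigma_{j-1}\|_{\gamma/\sqrt2,\,\omega}\le\sqrt{2\lambda_j}$, and hence

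$$
\|\Sigma_n-\Sigma_r\|_{\gamma/\sqrt2,\,\omega}\le\sqrt2\sum_{i>r}\sqrt{\lambda_i}.
$$

Let $[0,T']\subset[0,T]$ be an interval on which both states exist and $|x-V\hat x|\le1$. There, $1+|x|^2+|\hat x|^2\le\rho:=2(R+1)^2$. We apply Theorem 3.3 with $\|C^e\|\le\sqrt2$. Its exponent on $[0,T']$ is at least $\theta$, and $\sum_{i>r}\sqrt{\lambda_i}<1$ because $\Delta<1$. Thus

$$
|c^T(x-V\hat x)|\le\sqrt{6\rho}\,\Big(\sum_{i>r}\sqrt{\lambda_i}\Big)^\theta\le\Delta<1\qquad\text{on }[0,T'].
$$

As $c$ is arbitrary, $|x-V\hat x|$ never reaches one. Both states therefore exist on $[0,T]$ and satisfy the bound. ∎

## Appendix C. Proof of Theorem 3.8

We keep the notation of Appendix B and write $\theta=\theta_\infty$ and $\rho=(R+1)^2$. We only use that $\theta\le1/2$, $\gamma^{-2\theta}\le2$ and $\lambda_k^{-\theta}\le2$. These inequalities are preserved by Remark 2.4.

The assumption on $k$ gives $|\Pi_{\rm w}x|^2\le2|\Pi_kx|^2+\frac14|x|^2$ for all $x$. Hence

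$$
\mathcal L_1(I)\preceq-16\kappa I+32\kappa\Pi_{\rm w}\preceq\Omega:=-8\kappa I+64\kappa\Pi_k .
$$

The matrix $\Omega$ commutes with $P$, and the inequality passes to each $\Sigma_j$ with $j\ge k$. Let $x^{(j)}$ be the state of $\Sigma_j$, and let $q=|x^{(j)}|^2_{P_j^\theta}$. As long as $|x^{(j)}|^2\le\rho$, Lemma 2.3 and (2.1) give

$$
\dot q\le(\omega-4\kappa)q+128\kappa\rho+q^2+2U^2(1+q).
$$

At $q=\kappa$, the right-hand side is at most $\kappa(128\rho+1-2\kappa)<0$. Thus $q\le\kappa$. For $j=n$, this holds for all times and proves the first assertion.

By Lemma 2.3 with $\Omega=2\omega I$, we may use $P_j^\theta$, $\lambda_j^\theta$ and $\beta=\gamma^{2\theta}\ge1/2$ in place of $P_j$, $\lambda_j$ and $\gamma^2$ in (B.1). Consider an interval, starting at zero, on which $|x^{(j)}|^2\le\rho$ for all $r\le j\le n$. For $j>r$, let $z=(x^{(j)},x^{(j-1)})$, $\zeta=(z\otimes z,\,u\otimes z,\,u)$ and $W=z^TSz$. Then

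$$
\lambda_j^{-\theta}|Z_-|^2\le|E_+z|^2\,W\le4\rho W,\qquad|Z_+|_{P_j^\theta\otimes P_j^\theta}\le2\kappa .
$$

Inequality (B.1) becomes

$$
\dot W\le(2\omega+4\rho+2U^2)W+4\kappa^2+8U^2\le2\kappa W+8\kappa^2 .
$$

Hence $W\le4\kappa e^{2\kappa t}$, and $|E_-z|\le2\sqrt\kappa\,e^{\kappa t}\lambda_j^{\theta/2}$. Summing over $j$ bounds the distance from $x$ to every $x^{(j)}$, $j\ge r$, by the right-hand side of the second assertion. While that quantity is less than one, all these states remain strictly inside the ball of radius $R+1$. The interval therefore extends for as long as claimed. ∎
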